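\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\chk}{\mathsf{check}}
\newcommand{\ext}{\mathsf{exit}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\out}{\mathsf{out}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
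\newtheorem{exa}[thm]{Example}

\title{Partially Observed Markov Decision Processes under Wasserstein Uncertainty:\\ Approximating the Long-Run Value Is Decidable and Tower-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a time series under Wasserstein uncertainty when the agent knows the initial state but afterwards receives only signals. Without model uncertainty, no algorithm approximates the long-run value of such a problem. We prove that every positive Wasserstein radius removes this obstruction, with no assumption on the reference kernel or on the signals. The long-run robust value exists, policies with finite memory approach it, and an explicit algorithm computes it to any accuracy. The same holds for all polyhedral ambiguity sets under which nature can steer the process back to its initial state, even if the agent sees this happen. We also determine the cost. The approximation problem is complete for the class \textsc{Tower}, for each fixed radius and already for time series of order two. Neither the horizon at which the values converge nor the memory of a good policy has an elementary bound. Sliding windows of signals can fail, whatever their length.
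\end{abstract}

\section{Introduction}

Neufeld and Sester \cite{NS} introduced a $Q$-learning algorithm for Markov decision processes whose transition law is only known to lie in a Wasserstein ball. Their second ambiguity set is designed for time series: the state consists of the last $h$ values, and only the newest value is uncertain. Their convergence theorem requires the agent to see this state. In applications she often sees less. The stock example in \cite{NS}, for instance, keeps only a four-letter encoding of the returns. This raises the question whether the robust problem can still be solved, with finite memory, when the series is observed through signals. For a fixed discount factor one can truncate the future, but the memory then grows without bound as the discount factor tends to one. The question is therefore one about the long run.

For partially observed Markov decision processes (POMDPs) without model uncertainty, the long-run value exists \cite{RSV} and finite-memory policies approach it \cite{CSZ}, but no algorithm approximates it \cite{MHC}. In two-player games with a hidden state the limit need not even exist \cite{Zil}. Positive results rest on additional structure. Windows are nearly optimal under filter stability \cite{KY}. The uniform value exists when an informed player alone controls the transitions \cite{Ren}. Approximation has recently been studied for revealing POMDPs \cite{ACL}. The closest result to ours is that of Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ}. They prove existence and approximability for games with public signals under a Doeblin condition, which requires the \emph{posterior belief} to forget its starting point. They also show that a natural ergodicity condition does not suffice for existence. Robust POMDPs were studied in \cite{Oso,NJS}, and they are closely tied to partially observed games \cite{BSJJ,LRZK}. In general they inherit the undecidability of POMDPs.

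The purpose of this paper is to settle the question for the time-series ambiguity set of \cite{NS}. Theorem~\ref{thm_main} shows that for every positive radius, every reference kernel and every signal map, the long-run robust value exists, is approached with finite memory, and can be computed to any accuracy. The theorem uses only that nature can bring the \emph{hidden state} back to its initial value. This may take many steps, the agent may watch it happen, and beliefs need not forget anything. The bound that we obtain on the running time is a tower of exponentials. Theorem~\ref{thm_tower} shows that this is the true complexity of the problem. The lower bound is unconditional and holds for every radius.

Both results come from one mechanism. An adversary who can restart the process can wait for any event of positive probability. Hence an optimal policy must keep the full long-run reward available after every possible history, from every hidden state compatible with it. This reduces the problem to finitely many sets of states. After an event of probability $p$, however, the agent can afford a one-time loss of order $1/p$. She can use this allowance to make the next bad event exponentially less likely, and iterating produces the tower.

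Several tools are borrowed. Tracking the set of compatible states goes back to Reif \cite{Reif}, and supports of beliefs are also central in \cite{CSZ}. Our linear programs use the sequence form \cite{vS}. The lower bound uses the equality test of Freivalds \cite{Fre} in the manner of Condon and Lipton \cite{CL}, together with jointly controlled lotteries \cite{AM,CDGH}. Non-elementary phenomena are known for other partially observed games. They occur in the memory of pure strategies for reachability \cite{CD}, and in non-stochastic energy games with a fixed initial credit \cite{DDGRT,Per}. The fixed credit is analogous to the constant $B$ below.

The paper is organized as follows. Section~\ref{sec_setting} describes the model. Section~\ref{sec_algorithm} contains the algorithm and the main results. Section~\ref{sec_examples} gives two examples, the second of which yields the lower bounds. Auxiliary results and proofs are in Appendix~\ref{sec_aux} and~\ref{sec_proofs}.

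\section{Setting and Preliminaries}\label{sec_setting}

\subsection{Setting}

Let $\X$, $A$ and $\Ob$ be finite sets of states, actions and signals. We are given a reward $r:\X\times A\times\X\to[0,1]$, a signal map $\phi:\X\times A\times\X\to\Ob$, and nonempty compact ambiguity sets $\Pc(x,a)\subseteq\mathcal M_1(\X)$. At time $t\in\N_0$ the agent chooses $a_t\in A$. Nature then chooses a measure in $\Pc(X_t,a_t)$, from which $X_{t+1}$ is drawn. The agent earns $R_t:=r(X_t,a_t,X_{t+1})$ and is shown $O_{t+1}:=\phi(X_t,a_t,X_{t+1})$. The signal may or may not include the reward.

A \emph{record} of length $|\omega|=t$ is a sequence $\omega=(a_0,o_1,\dots,a_{t-1},o_t)$. A \emph{policy} $\sigma$ assigns to each record a law $\sigma(\cdot\,|\,\omega)$ on $A$. We write $\sigma[\omega]$ for the product of the conditional probabilities that $\sigma$ gives to the actions in $\omega$. We write $\sigma_\omega$ for the continuation policy $\omega'\mapsto\sigma(\cdot\,|\,\omega\omega')$. A policy has \emph{$M$ memory states} if $\sigma(\cdot\,|\,\omega)$ depends only on the state that some deterministic automaton with $M$ states reaches on reading $\omega$.

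A \emph{strategy of nature} $\tau$ assigns to each $(x_0,a_0,\dots,x_t,a_t)$ an element of $\Pc(x_t,a_t)$. This is the usual dynamic $(s,a)$-rectangular model. We write $\PP_x^{\sigma,\tau}$ and $\E_x^{\sigma,\tau}$ for the resulting law and expectation when $X_0=x$. Stopping times refer to the filtration $(\F_t)$, where $\F_t$ is generated by $X_0,a_0,\dots,a_{t-1},X_t$. For $T\in\N_0$ let
\[
J_T(x,\sigma):=\min_\tau\E_x^{\sigma,\tau}\Big[\sum_{t<T}R_t\Big],\qquad
V_T(x):=\max_\sigma J_T(x,\sigma),\qquad U_T:=\max_{x\in\X}V_T(x).
\]
The extrema are attained by compactness, since $J_T(x,\cdot)$ is upper semicontinuous. As in \cite{NS}, the policy is chosen with knowledge of the initial state. For $\alpha\in(0,1)$ we further define
\[
V^\alpha(x):=\sup_\sigma\inf_\tau\E_x^{\sigma,\tau}\Big[\sum_{t\ge0}\alpha^tR_t\Big],\qquad
G(x,\sigma):=\inf_\tau\liminf_{T\to\infty}\frac1T\E_x^{\sigma,\tau}\Big[\sum_{t<T}R_t\Big],\qquad
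g:=\inf_{T\ge1}\frac{U_T}{T}.
\]

\subsection{Specification of the Ambiguity Sets}

Let $\Y\subset\R^D$ be finite with $|\Y|\geq 2$, let $h,q\in\N$, and let $\varepsilon>0$. Put $\X:=\Y^h$, so that $X_t=(Y_{t-h+1},\dots,Y_t)$, and let $\pi(x)$ denote the last $h-1$ components of $x$. Given a reference kernel $\widehat\PP:\X\times A\to\mathcal M_1(\Y)$, set
\begin{equation}\label{eq_ball}
\Pc(x,a):=\Big\{\delta_{\pi(x)}\otimes\widetilde\PP\ \Big|\ \widetilde\PP\in\mathcal M_1(\Y),\ W_q\big(\widetilde\PP,\widehat\PP(x,a)\big)\le\varepsilon\Big\},
\end{equation}
where $W_q$ is the $q$-Wasserstein distance for the Euclidean norm. This is Setting~2 of \cite{NS} if $h\ge2$ and Setting~1 if $h=1$. We call it a \emph{Wasserstein model}. It is \emph{rational} if $r$, $\widehat\PP$, $\varepsilon^q$ and the costs $\|y-y'\|^q$ are rational. In that case each $\Pc(x,a)$ is a polytope with rational vertices, being a linear image of a polytope of transport plans.

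For general ambiguity sets we consider the following return condition on a state $x_\circ\in\X$ and a constant $B<\infty$.
\begin{itemize}
\item[(R)] There is a strategy $\tau_\circ$ such that $N_\circ:=\inf\{t\ge0: X_t=x_\circ\}$ satisfies $\E_x^{\sigma,\tau_\circ}[N_\circ]\le B$ for all $x$ and $\sigma$.
\end{itemize}
A transition $(x,a,x')$ is \emph{possible} if $\max_{\PP\in\Pc(x,a)}\PP(x')>0$. Let $\kappa>0$ be the smallest of these maxima over all possible transitions.

\begin{lem}\label{lem_R}
In a Wasserstein model let $\rho:=\min\{1,(\varepsilon/\operatorname{diam}\Y)^q\}$. Then \emph{(R)} holds for every $x_\circ\in\X$ with $B=h\rho^{-h}$. The possible transitions are exactly those of the form $(x,a,(\pi(x),y))$ with $y\in\Y$, and $\kappa\ge\rho$.
\end{lem}

\subsection{Definition of Certificates}

For $S\subseteq\X$ let $S\cdot(a,o)$ be the set of all $x'$ such that, for some $x\in S$, the transition $(x,a,x')$ is possible and $\phi(x,a,x')=o$. Iterating defines $S\cdot\omega$ for every record $\omega$. If the process starts in $S$ and produces $\omega$, then almost surely it is now in $S\cdot\omega$.

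Let $\Sc$ be a family of nonempty subsets of $\X$, let $S\in\Sc$ and $\ell\in\N$. A policy $\sigma$ is \emph{safe} for $(S,\Sc,\ell)$ if $S\cdot\omega\in\Sc\cup\{\emptyset\}$ for every record $\omega$ of length $\ell$ with $\sigma[\omega]>0$. The safe policies form a compact set. With $\max\emptyset:=-\infty$, define
\[
L_\ell(S,\Sc):=\max_{\sigma\text{ safe}}\ \min_{x\in S}J_\ell(x,\sigma).
\]

\begin{defn}
The family $\Sc$ is an \emph{$(\ell,\gamma)$-certificate} if $\{x_\circ\}\in\Sc$ and $L_\ell(S,\Sc)\ge\ell\gamma$ for all $S\in\Sc$.
\end{defn}

A certificate defines a \emph{block policy}. For each $S\in\Sc$ fix a safe policy $\sigma^S$ with $\min_{x\in S}J_\ell(x,\sigma^S)\ge\ell\gamma$. Start with $S=\{x_\circ\}$ and follow $\sigma^S$ for $\ell$ steps. Then replace $S$ by $S\cdot\omega$, where $\omega$ is the record of these steps, forget $\omega$, and repeat. This policy has finitely many memory states, since it stores one subset of $\X$ and a record of length less than $\ell$.

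\begin{prop}\label{prop_block}
The block policy $\bar\sigma$ of an $(\ell,\gamma)$-certificate satisfies $G(x_\circ,\bar\sigma)\ge\gamma$. Moreover, for every $\tau$ we have $\liminf_{T}\frac1T\sum_{t<T}R_t\ge\gamma$ almost surely under $\PP_{x_\circ}^{\bar\sigma,\tau}$.
\end{prop}

\section{The Algorithm and Its Complexity}\label{sec_algorithm}

Finite horizons give upper bounds on the long-run value, and certificates give lower bounds. Algorithm~\ref{algo} searches until the two are within $\delta$ of each other.

\begin{algorithm}[ht]
\caption{Long-run robust planning}\label{algo}
\textbf{Input} Model $(\X,A,\Ob,r,\phi,\Pc)$; initial state $x_\circ$; accuracy $\delta\in(0,1)$.
\begin{algorithmic}[1]
\For{$T=1,2,\dots$}
\State $\bar g\gets U_T/T$;
\For{$\ell=1,\dots,T$}
\State $\Sc\gets$ the family of all nonempty subsets of $\X$;
\While{some $S\in\Sc$ satisfies $L_\ell(S,\Sc)<\ell(\bar g-\delta)$}
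\State remove $S$ from $\Sc$;
\EndWhile
\If{$\{x_\circ\}\in\Sc$}
\State stop;
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\textbf{Output} The number $\bar g$ and the block policy $\bar\sigma$ of the $(\ell,\bar g-\delta)$-certificate $\Sc$.
\end{algorithm}

The next lemma shows that each step can be carried out exactly.

\begin{lem}\label{lem_LP}
Suppose that every $\Pc(x,a)$ is a polytope given by rational vertices, and that $r$ is rational. Then $L_\ell(S,\Sc)$, a maximizing policy, and $V_\ell(x)$ are obtained from rational linear programs whose size is polynomial in $\ell$, in $(|A||\Ob|)^\ell$ and in the size of the model.
\end{lem}

Fix $\delta\in(0,1)$ and an integer $M_0\ge\max\{B,|A|,1/\kappa,3/\delta\}$, and put
\begin{equation}\label{eq_scales}
M_{k+1}:=M_k^{2M_k+5},\qquad \nu:=2^{|\X|},\qquad T^*:=M_\nu .
\end{equation}
Our first main result is the following.

\begin{thm}\label{thm_main}
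Assume \emph{(R)}.
\begin{itemize}
\item[(i)] We have
\[
\lim_{T\to\infty}\frac{V_T(x_\circ)}T=\lim_{\alpha\uparrow1}(1-\alpha)V^\alpha(x_\circ)=\max_\sigma G(x_\circ,\sigma)=g .
\]
A single policy $\sigma^*$ satisfies $J_T(x_\circ,\sigma^*)\ge Tg-B$ for all $T$.
\item[(ii)] For all $T\ge T^*$ we have $g-B/T\le V_T(x_\circ)/T\le U_T/T\le g+\delta$.
\item[(iii)] Algorithm~\ref{algo} stops with $T\le T^*$. Its output consists of a number $\bar g$ and a finite-memory policy $\bar\sigma$ with
\[
\bar g-\delta\le G(x_\circ,\bar\sigma)\le g\le\bar g .
\]
\end{itemize}
In a Wasserstein model these statements hold for every initial state, with the same $g$ and with $M_0=\lceil\max\{h\rho^{-h},|A|,3/\delta\}\rceil$.
\end{thm}

Let $\tow(0):=1$ and $\tow(k+1):=2^{\tow(k)}$. A function is \emph{elementary} if it is computable in time bounded by a fixed iterate of the exponential. The class \textsc{Tower} consists of the problems decidable in time $\tow(e(s))$, where $s$ is the input size and $e$ is elementary. Hardness refers to elementary reductions. By the time hierarchy theorem, no \textsc{Tower}-hard problem can be solved in elementary time; see \cite{Sch}. Our second main result shows that the growth in \eqref{eq_scales} is unavoidable.

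\begin{thm}\label{thm_tower}
\begin{itemize}
\item[(i)] On rational Wasserstein models and rational $\delta$, Algorithm~\ref{algo} runs in time $\tow(e(s))$ for an elementary function $e$.
\end{itemize}
Now fix $q\in\N$ and a rational $\varepsilon>0$. Consider only rational Wasserstein models with these parameters, with $D=1$ and $h=2$, and with a signal $\phi(x,a,x')$ that does not depend on $x$.
\begin{itemize}
\item[(ii)] It is \textsc{Tower}-hard to distinguish $g\ge\frac18$ from $g\le\frac1{32}$.
\item[(iii)] For every $n\in\N$ there is such a model with $|\Y|,|A|=O(n)$ and $g\le\frac1{32}$, in which $V_T(x_\circ)/T\ge\frac18$ for all $1\le T\le\tow(2^n)$.
\item[(iv)] There is no elementary function $e$ such that every such model of size $s$ admits a policy $\sigma$ with at most $e(s)$ memory states and $G(x_\circ,\sigma)\ge g-\frac1{16}$.
\end{itemize}
\end{thm}

\begin{rem}
Since $M^{2M+5}\le2^{2^{2^M}}$ for $M\ge2$, we have $T^*\le\tow(3\cdot2^{|\X|}+M_0)$. Part (iii) gives a tower of height $2^{\Omega(\sqrt{|\X|})}$. So even the height of the tower must be exponential in a power of $|\X|$. We do not determine the exact power.
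\end{rem}

\begin{rem}
Theorem~\ref{thm_main} also applies when every $\Pc(x,a)$ is a singleton. The long-run value of an ordinary POMDP can therefore be approximated whenever its initial state is reached from every state in bounded expected time, under all policies. No condition on the signals or on the filter is needed.
\end{rem}

In practice the reference kernel is estimated. Because $T^*$ does not depend on this kernel, the long-run value is continuous in it, and the algorithm may be run on an estimate.

\begin{prop}\label{prop_estimate}
Consider two Wasserstein models that differ only in their reference kernels, and suppose that these are within total variation distance $\zeta$ at every $(x,a)$. Let $g$ and $g'$ be their long-run values. Then $|g-g'|\le\delta+T^*\zeta$. The policy $\bar\sigma$ that Algorithm~\ref{algo} computes for the second model satisfies $G(x_\circ,\bar\sigma)\ge g-\delta-2T^*\zeta$ in the first.
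\end{prop}

\section{Examples}\label{sec_examples}

The first example shows that a window of signals cannot replace the set that a block policy carries from one block to the next. The second one underlies Theorem~\ref{thm_tower}.

\begin{exa}[Observed price moves]
Let $\Y=A=\{0,1\}$, $h=2$ and $Y_0=0$. Under the reference kernel the price switches with probability $p$, where $0<p\le\min\{\varepsilon^q,1\}$. The agent sees the move $O_{t+1}=Y_{t+1}-Y_t$ and earns $\one_{\{a_t=Y_t\}}$. One bit of memory tracks the price, so $g=1$.

Suppose instead that the law of $a_t$ depends only on $t$ and on the last $k$ signals. Under the reference kernel this costs at most $(1-p)^k$ per step, since the window is likely to contain a move. Under model uncertainty, nature can freeze the price at $0$. It can also wait for the first switch and then freeze the price at $1$. In both cases the window consists of zeros with probability tending to one. The two expected rewards at time $t$ therefore sum to at most $1+o(1)$. Hence $G\le\frac12$ for every window policy, whatever $k$ is.

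If the signal is $|Y_{t+1}-Y_t|$, then still $g=1$. Under the reference kernel, a uniform belief about the price now stays uniform and a point mass stays a point mass. So the Doeblin condition of \cite{CLSZ} fails, while Theorem~\ref{thm_main} applies.
\end{exa}

\begin{exa}[A tower of rare events]\label{exa_tower}
A \emph{probabilistic automaton} has a finite state set $K$, an initial state $k_0$, a set $F\subseteq K$ and a nonempty alphabet $\Sigma$. On reading $u\in\Sigma$ it moves from $k$ to $f(k,u,\xi)$, where $\xi$ is a fresh uniform element of $\Z_m$. We assume that $m\ge32$ is even. Let $\acc(w)$ be the probability of being in $F$ after reading the word $w$.

Given such an automaton and $n\in\N$, we build a Wasserstein model with $h=2$. The set $\Y$ consists of a start symbol $\circ$ and of all triples $(z,\theta,b)$. Here $\theta\in\Z_m$ is a \emph{password}, $b\in\Z_m$ is a \emph{lottery number}, and $z$ is a \emph{control state} of one of the following kinds:
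\[
(i,d,e)\in\{1,\dots,n\}\times\{0,1\}^2,\qquad k\in K,\qquad \pay_0,\ \pay_1,\qquad \out .
\]
We call $(i,d,e)$ a \emph{counting state}. It holds the $i$-th binary digit $d$ of a counter and a success flag $e$. We identify $\Y$ with a set of integers in an arbitrary way, and put $x_\circ:=(\circ,\circ)$. An action is a pair $(u,c)$ with $u\in\Sigma\cup\{\chk_0,\dots,\chk_n,\ext\}$ and $c\in\Z_m$.

The reference kernel depends only on the action and the current symbol. From $\circ$, every action leads to $((i,0,0),\theta,b)$ with $i,\theta,b$ independent and uniform. From $(z,\theta,b)$ under $(u,c)$, the password is kept and the lottery number is redrawn uniformly. With $\xi:=b+c \bmod m$, the control state moves as follows.
\begin{itemize}
\item The command $\ext$ always leads to $\out$, and $\out$ is absorbing.
\item From $(i,d,e)$, a letter sets $e$ to $1$ if $\xi$ is odd and otherwise changes nothing.
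\item From $(i,d,1)$, every check leads to the symbol $\circ$.
\item From $(i,d,0)$, $\chk_0$ leads to $k_0$. For $j\ge1$, $\chk_j$ changes nothing if $i>j$. It flips $d$ if $i<j$ and $d=1$, or if $i=j$ and $d=0$. In the remaining cases it leads to $\out$.
\item From $k\in K$, a letter $u$ leads to $f(k,u,\xi)$. Every check leads to $\pay_1$ if $k\in F$ and to $\pay_0$ otherwise.
\item From $\pay_0$ and $\pay_1$, a letter changes nothing and every check leads to $k_0$.
\end{itemize}
The reward is $1$ if $Y_t=\circ$. If $Y_t=(z,\theta,b)$, it is $\one_{\{c=\theta\}}$ for $u=\ext$ and $\one_{\{z=\pay_1\}}$ for every other $u$. The signal $O_{t+1}$ equals $Y_{t+1}$ if $Y_{t+1}=\circ$, or if the step from $Y_t$ to $Y_{t+1}$ has reference probability zero under $a_t$. Otherwise it is \emph{blank}. It is thus a function of $(a_t,X_{t+1})$.

Any intervention outside the reference support either restarts the process or gives the password away. The agent can neutralize interventions inside the support by choosing $c$ at random.
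\end{exa}

\begin{prop}\label{prop_tower}
In Example~\ref{exa_tower} the following hold for all $q\in\N$ and $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $\acc(w)\le\frac1{32}$ for all words $w$, then $g\le\frac1{32}$.
\item[(ii)] $V_T(x_\circ)\ge T/8$ for all $T\le\tow(2^n)$.
\item[(iii)] If $\acc(w)\ge\frac14$ for some word $w$ with $8(|w|+1)\le\tow(2^n)$, then $g\ge\frac18$.
\end{itemize}
\end{prop}

\begin{rem}
Theorem~\ref{thm_main} needs both a positive radius and a known initial state. For $\varepsilon=0$, approximation is undecidable by \cite{MHC}. For $\varepsilon>0$, delete $\circ$ and the counting states from Example~\ref{exa_tower}, and start from $(k_0,\theta,b)$ with $(\theta,b)$ uniform and undisclosed. Take the automaton of Lemma~\ref{lem_automaton}. The two estimates for the automaton phase in the proof of Proposition~\ref{prop_tower} apply unchanged. They show that the best long-run worst-case reward is at least $\frac18$ if the counter machine halts, and at most $\frac1{32}$ otherwise. So approximation is again undecidable.
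\end{rem}

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Auxiliary Results}\label{sec_aux}

We begin with the bounds that nature can enforce.

\begin{lem}\label{lem_basic}
Let $x\in\X$, let $\sigma$ be a policy, and let $T\in\N$.
\begin{itemize}
\item[(i)] For every $\tau$ and every stopping time $N\le T$,
\[
J_T(x,\sigma)\le\E_x^{\sigma,\tau}\Big[\sum_{t<N}R_t+V_{T-N}(X_N)\Big].
\]
\item[(ii)] Some $\tau$ satisfies $\E_x^{\sigma,\tau}[\sum_{t<s}R_t]\le\lceil s/T\rceil U_T$ for all $s\in\N$. Consequently $G(x,\sigma)\le g$. Moreover $U_T/T\to g$.
\item[(iii)] Under \emph{(R)}, $U_T\le V_T(x_\circ)+B$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Nature follows $\tau$ until time $N$. It then knows $X_N$ and the record $\omega$, and switches to a minimizer for $J_{T-N}(X_N,\sigma_\omega)$. This quantity is at most $V_{T-N}(X_N)$.

(ii) At each time $jT$, with current record $\omega$, nature starts a minimizer for $J_T(X_{jT},\sigma_\omega)$. Each block then has expected reward at most $U_T$, and rewards are nonnegative. This gives the first two claims. Applying (i) with horizon $T+T'$, with $N=T$ and with a minimizer for $J_T(x,\sigma)$ shows that $U_{T+T'}\le U_T+U_{T'}$. Fekete's lemma gives $U_T/T\to g$.

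(iii) Apply (i) with $\tau_\circ$ and $N=\min\{N_\circ,T\}$. The sum has expectation at most $B$. The last term is either $V_0=0$ or $V_{T-N}(x_\circ)\le V_T(x_\circ)$.
\end{proof}

For $\gamma\in[0,1]$ and $H\in\N$, we say that $\sigma$ \emph{sustains $\gamma$ up to time $H$} if
\begin{equation}\label{eq_sustain}
\E_{x_\circ}^{\sigma,\tau}\Big[\sum_{t<N}(R_t-\gamma)\Big]\ge-B\qquad\text{for all $\tau$ and all stopping times $N\le H$.}
\end{equation}
It is essential that $N$ may depend on the hidden states. Every policy sustains $\gamma=0$.

\begin{lem}\label{lem_sustain}
Assume \emph{(R)}. If $U_T-T\gamma\ge H$ for some $T$, then some policy sustains $\gamma$ up to time $H$. Moreover, there is a policy $\sigma^*$ that sustains $g$ up to every time.
\end{lem}

\begin{proof}
Let $s\in\{0,\dots,T\}$ maximize $U_s-s\gamma$. Then $s\ge U_s-s\gamma\ge H$, and $U_{s-j}\le U_s-j\gamma$ for all $0\le j\le s$. Let $\sigma$ attain $V_s(x_\circ)$. By Lemma~\ref{lem_basic}\,(iii) and (i), for all $\tau$ and $N\le H$,
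\[
U_s-B\le J_s(x_\circ,\sigma)\le\E_{x_\circ}^{\sigma,\tau}\Big[\sum_{t<N}R_t+U_{s-N}\Big]\le U_s+\E_{x_\circ}^{\sigma,\tau}\Big[\sum_{t<N}(R_t-\gamma)\Big].
\]
This is \eqref{eq_sustain}. Since $U_T\ge Tg$ for all $T$, there is for each $j\in\N$ a policy that sustains $\max\{g-1/j,0\}$ up to time $j$. A subsequence of these policies converges pointwise to some $\sigma^*$. For fixed $\tau$ and bounded $N$, the left side of \eqref{eq_sustain} is continuous in $(\sigma,\gamma)$. Hence the inequality passes to the limit.
\end{proof}

The next lemma turns \eqref{eq_sustain} into a guarantee from each hidden state that is compatible with a record.

\begin{lem}\label{lem_condition}
Let $\sigma$ sustain $\gamma$ up to time $H$. Let $\omega$ be a record of length $t$ with $\sigma[\omega]>0$, and let $t+\ell\le H$. Then
\[
J_\ell(x,\sigma_\omega)\ge\ell\gamma-\frac{B+t}{\sigma[\omega]\,\kappa^t}\qquad\text{for all }x\in\{x_\circ\}\cdot\omega .
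\]
\end{lem}

\begin{proof}
There is a path of possible transitions from $x_\circ$ to $x$ that uses the actions of $\omega$ and emits its signals. Let $E\in\F_t$ be the event that this path and these actions occur. Let $\tau$ give probability at least $\kappa$ to each transition along the path. On $E$, let it continue from time $t$ with a minimizer for $J_\ell(x,\sigma_\omega)$. Then $p:=\PP_{x_\circ}^{\sigma,\tau}(E)\ge\sigma[\omega]\kappa^t$. For the stopping time $N:=t+\ell\one_E$, inequality \eqref{eq_sustain} gives
\[
-B\le t+p\,\big(J_\ell(x,\sigma_\omega)-\ell\gamma\big). \qedhere
\]
\end{proof}

The loss in Lemma~\ref{lem_condition} is negligible for a long block. A long block may, however, end with a much less likely record, which requires a still longer block. The pigeonhole principle stops this regress.

\begin{lem}\label{lem_scales}
If some policy sustains $\gamma$ up to time $M_{\nu-1}$, then there is an $(\ell,\gamma-2\delta/3)$-certificate with $\ell\le M_{\nu-1}$.
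\end{lem}

\begin{proof}
Let $\sigma$ be such a policy. Call a record \emph{$M$-regular} if its length is at most $M$ and each of its actions has conditional probability at least $1/M$ under $\sigma$. Let $\Sc_k$ consist of the nonempty sets $\{x_\circ\}\cdot\omega$ with $\omega$ an $M_k$-regular record. The families $\Sc_0\subseteq\dots\subseteq\Sc_{\nu-1}$ contain $\{x_\circ\}$ and have at most $\nu-1$ members. Hence $\Sc_k=\Sc_{k+1}$ for some $k\le\nu-2$. Put
\[
M:=M_k,\qquad \ell:=M^{2M+3},\qquad M':=M_{k+1}=M^2\ell ,
\]
so that $M+\ell\le M'\le M_{\nu-1}$.

Let $S=\{x_\circ\}\cdot\omega\in\Sc_k$, where $\omega$ is $M$-regular. We have $B+|\omega|\le2M$ and $\sigma[\omega]\kappa^{|\omega|}\ge M^{-2M}$. Lemma~\ref{lem_condition} therefore gives
\[
J_\ell(x,\sigma_\omega)\ge\ell\gamma-2M^{2M+1}\ge\ell(\gamma-1/M)\qquad\text{for all }x\in S.
\]
Define $\sigma'$ from $\sigma_\omega$ as follows. At each record, move the mass of all actions of probability less than $1/M'$ to a most likely action. That action has probability at least $1/|A|\ge1/M'$. For any $\tau$, the laws of the first $\ell$ steps under $\sigma'$ and $\sigma_\omega$ differ in total variation by at most $\ell|A|/M'\le1/M$. Thus
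\[
J_\ell(x,\sigma')\ge\ell(\gamma-2/M)\ge\ell(\gamma-2\delta/3)\qquad\text{for all }x\in S.
\]
If $|\omega'|=\ell$ and $\sigma'[\omega']>0$, then $\omega\omega'$ is $M'$-regular. So $S\cdot\omega'$ is empty or belongs to $\Sc_{k+1}=\Sc_k$. Hence $\sigma'$ is safe for $(S,\Sc_k,\ell)$, and $\Sc_k$ is the required certificate.
\end{proof}

Finally, we need the construction of \cite{Fre,CL} with a bound on the word length, so we include its proof. A two-counter machine starts with both counters at zero. Each labelled instruction either halts, increments a counter, or tests a counter for zero and decrements it if it is positive.

\begin{lem}\label{lem_automaton}
From a two-counter machine one can compute in elementary time a probabilistic automaton with the following properties. If the machine never halts, then $\acc(w)\le\frac1{32}$ for all $w$. If it halts within $t$ steps, then $\acc(w)\ge\frac14$ for some $w$ with $|w|\le2^{13(t+2)^2}$.
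\end{lem}

\begin{proof}
Write a configuration as its label followed by two unary blocks, with a different letter for each counter. A separator letter cuts the input into \emph{transcripts}. A transcript is \emph{well formed} if it is a list of configurations with three properties: it starts with the initial configuration, it ends at the first halting one, and each label is the one dictated by the preceding configuration. A finite automaton can check this.

A well-formed transcript is the true halting computation if and only if certain equations $u_j=v_j$ hold. There is one equation for each counter and each pair of consecutive configurations. The numbers $u_j$ and $v_j$ are the two block lengths, one of them increased by $1$ if the instruction changes that counter.

At the start of each transcript the automaton chooses one of two tests by a fair coin. Both use a biased coin that shows heads with probability $\beta:=1/64$. For every $j$, Test~I tosses the biased coin $u_j+v_j$ times. For every $j$, Test~II tosses it either $2u_j$ or $2v_j$ times, as decided by a fresh fair coin. A test succeeds if the transcript is well formed and all biased tosses show heads. Each block occurs in at most two equations, both with neighbouring configurations. So this needs only finite memory and a bounded number of fair bits per letter, and we can take $m\ge32$ to be a power of two.

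Success in Test~I leads to an absorbing state, which is the only element of $F$. Success in Test~II leads to an absorbing rejecting state. After a failure the automaton proceeds to the next transcript. On a well-formed transcript the success probabilities are
\[
P_{\rm I}=\prod_j\beta^{u_j+v_j},\qquad P_{\rm II}=P_{\rm I}\prod_j\frac{\beta^{u_j-v_j}+\beta^{v_j-u_j}}2 .
\]
Thus $P_{\rm II}=P_{\rm I}$ if all equations hold, and $P_{\rm II}\ge32P_{\rm I}$ otherwise.

If the machine never halts, each transcript causes rejection at least $32$ times as often as acceptance. This gives the first claim. If it halts within $t$ steps, the true transcript has length $\lambda\le(t+2)^2$, and $P_{\rm I}=P_{\rm II}\ge\beta^{2\lambda}$. Let $w$ consist of $\beta^{-2\lambda}$ copies of it. Some test succeeds with probability at least $\frac12$, and acceptance and rejection are equally likely. Moreover $|w|=\lambda2^{12\lambda}\le2^{13\lambda}$.
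\end{proof}

\subsection{Proofs}\label{sec_proofs}

\begin{proof}[Proof of Lemma~\ref{lem_R}]
For each $y\in\Y$, the measure $(1-\rho)\widehat\PP(x,a)+\rho\delta_y$ is obtained from $\widehat\PP(x,a)$ at transport cost at most $\rho(\operatorname{diam}\Y)^q\le\varepsilon^q$. This gives the claims on possible transitions and on $\kappa$. In consecutive rounds of $h$ steps, let nature use these measures to try to write the $h$ components of $x_\circ$. Each round succeeds with conditional probability at least $\rho^h$, whatever the agent does. So (R) holds with $B=h\rho^{-h}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_block}]
Fix $\tau$, and let $S_j$ be the set stored at time $j\ell$. By induction and safety, almost surely $X_{j\ell}\in S_j\in\Sc$ for all $j$. Given $\F_{j\ell}$, the expected reward of the next block is at least $J_\ell(X_{j\ell},\sigma^{S_j})\ge\ell\gamma$. The first claim follows by summation. The second follows from the strong law for bounded martingale differences.
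\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_LP}]
For $|\omega|<\ell$ introduce variables $p(\omega,a)\ge0$. Require $\sum_ap(\emptyset,a)=1$, and $\sum_{a'}p(\omega ao,a')=p(\omega,a)$ whenever $|\omega|<\ell-1$. The solutions are exactly the arrays $p(\omega,a)=\sigma[\omega]\sigma(a\,|\,\omega)$ for policies $\sigma$. Safety means that $p(\omega,a)=0$ whenever $|\omega|=\ell-1$ and $S\cdot(\omega ao)\notin\Sc\cup\{\emptyset\}$ for some $o$.

Introduce also variables $Q(\omega,x,a)$, equal to zero for $|\omega|=\ell$. For $|\omega|<\ell$ and every vertex $\PP$ of $\Pc(x,a)$, impose the robust Bellman inequality
\[
Q(\omega,x,a)\le\sum_{x'}\PP(x')\Big(p(\omega,a)\,r(x,a,x')+\sum_{a'}Q\big(\omega\,a\,\phi(x,a,x'),\,x',a'\big)\Big).
\]
For fixed $p$, backward induction shows that there is a largest feasible $Q$, and that it satisfies $\sum_aQ(\omega,x,a)=\sigma[\omega]\,J_{\ell-|\omega|}(x,\sigma_\omega)$. Hence $L_\ell(S,\Sc)$ is the maximum of $v$ subject to these constraints and to $v\le\sum_aQ(\emptyset,x,a)$ for all $x\in S$. A maximizing policy is read off from $p$. For $V_\ell(x)$, take $S=\{x\}$ and drop the safety constraint.
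\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(i) Let $\sigma^*$ be as in Lemma~\ref{lem_sustain}. Taking $N=T$ in \eqref{eq_sustain} gives
\begin{equation}\label{eq_sandwich}
Tg-B\le J_T(x_\circ,\sigma^*)\le V_T(x_\circ)\le U_T .
\end{equation}
With Lemma~\ref{lem_basic}\,(ii) this yields $V_T(x_\circ)/T\to g$ and $\max_\sigma G(x_\circ,\sigma)=G(x_\circ,\sigma^*)=g$. Every bounded sequence satisfies $\sum_t\alpha^tz_t=(1-\alpha)\sum_{s\ge1}\alpha^{s-1}\sum_{t<s}z_t$. Applying this identity to \eqref{eq_sandwich} and to Lemma~\ref{lem_basic}\,(ii), we obtain for every $T\in\N$
\[
g-(1-\alpha)B\le(1-\alpha)V^\alpha(x_\circ)\le U_T/T+(1-\alpha)T .
\]
Now let $\alpha\uparrow1$ and then $T\to\infty$.

(ii) Let $T\ge T^*$ and $\gamma:=\max\{U_T/T-\delta/3,\,0\}$. If $\gamma>0$, then $U_T-T\gamma=\delta T/3\ge M_\nu/M_0\ge M_{\nu-1}$. So in either case some policy sustains $\gamma$ up to time $M_{\nu-1}$, by Lemma~\ref{lem_sustain}. By Lemma~\ref{lem_scales},
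\begin{equation}\label{eq_certificate}
\text{there is an $(\ell,\,U_T/T-\delta)$-certificate with $\ell\le T^*$.}
\end{equation}
Proposition~\ref{prop_block} and Lemma~\ref{lem_basic}\,(ii) now give $U_T/T-\delta\le g$. The other inequalities are in \eqref{eq_sandwich}.

(iii) The quantity $L_\ell(S,\Sc)$ is nondecreasing in $\Sc$. By induction, the while loop therefore never removes a member of an $(\ell,\bar g-\delta)$-certificate. By \eqref{eq_certificate}, the algorithm stops at the latest when $T=T^*$. When it stops, $\Sc$ is an $(\ell,\bar g-\delta)$-certificate. The stated inequalities follow from Proposition~\ref{prop_block}, Lemma~\ref{lem_basic}\,(ii) and the definition of $g$.

The assertion on Wasserstein models follows from Lemma~\ref{lem_R}, since the definition of $g$ does not involve $x_\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_tower}]
We first describe the counter. Call the $k$-th check since the last visit to $\circ$ \emph{correct} if $k<2^n$ and it is $\chk_j$, where $j$ is the position of the lowest zero digit of $k-1$. Suppose that the reference dynamics are followed and the flag $e$ stays zero. After $k$ correct checks, the digit $d$ is the $i$-th binary digit of $k$, for every $i$. If the next check is an incorrect $\chk_j$ with $j\ge1$, then it leads to $\out$ for some $i$. Indeed, either some digit below position $j$ is zero, or the digit at position $j$ is one.

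\medskip
(i) Let $\sigma^*$ be as in Lemma~\ref{lem_sustain}. By Lemma~\ref{lem_condition}, for each record $\omega$ with $\sigma^*[\omega]>0$ there is $C_\omega<\infty$ such that
\begin{equation}\label{eq_hereditary}
J_\ell(x,\sigma^*_\omega)\ge\ell g-C_\omega\qquad\text{for all }\ell\in\N,\ x\in\{x_\circ\}\cdot\omega .
\end{equation}
Consider the nonempty records with $\sigma^*[\omega]>0$ whose signals are all blank. We disregard their first action, which has no effect. Call an action \emph{final} if its command is $\ext$ or a check that is not correct. This includes $\chk_0$. Along any such record, up to the first final action, the lottery numbers can be chosen so that every $\xi$ is even. The flag then stays zero and the signals are indeed blank.

Suppose that none of these records contains a final action. Then each contains fewer than $2^n$ checks, and we choose $\omega$ with the largest number. The set $\{x_\circ\}\cdot\omega$ contains a state whose current control state is a counting state. From there let nature follow the reference kernel. Inductively, the signals stay blank and $\sigma^*_\omega$ plays only letters. All rewards are zero, and \eqref{eq_hereditary} gives $g=0$.

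Otherwise choose such a record $\omega$ that ends with its first final action and the following blank. Then there is $z\in\{\out,k_0\}$ such that $\{x_\circ\}\cdot\omega$ contains, for every $(\theta,b)$, a state with current symbol $(z,\theta,b)$. Draw $(\theta,b)$ uniformly and let nature follow the reference kernel. The symbol $\circ$ is never reached, so all signals are blank. The actions of $\sigma^*_\omega$ are thus independent of the password and of the lottery numbers. Given the actions, the variables $\xi$ are independent and uniform.

A step with command $\ext$ then has expected reward $1/m\le\frac1{32}$. Any other step is rewarded only in $\pay_1$. Given the actions, this state has probability zero or $\acc(w)$, where $w$ is the word read in the latest pass through the automaton. Averaging \eqref{eq_hereditary} over $(\theta,b)$ gives $\ell g-C_\omega\le\ell/32$ for all $\ell$. Hence $g\le\frac1{32}$.

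\medskip
(ii) and (iii). Put $\gamma:=\frac18$, $\Lambda:=2^n$ and $t_j:=\tow(j-1)$. Let $p_1:=1$ and $p_{j+1}:=2^{-t_j}p_j$. Then $p_{j+1}t_{j+1}=p_j$ and $\sum_jp_j\le2$. Consequently
\begin{equation}\label{eq_budget}
\sum_{j=1}^{\Lambda}p_j(t_j+1)+p_{\Lambda+1}t_{\Lambda+1}=1+2\sum_{j=1}^\Lambda p_j\le5 .
\end{equation}
Let $w$ be the given word in (iii), and any word in (ii).

The agent knows when $Y_t=\circ$. At each such time she starts a \emph{round}. She makes one arbitrary move and then runs the following \emph{plan} for as long as the signals are blank, always drawing $c$ uniformly and independently of the past.
\begin{itemize}
\item In \emph{level} $j=1,\dots,\Lambda$ she plays $t_j$ arbitrary letters and then a check. This is the correct check if $j<\Lambda$, and $\chk_0$ if $j=\Lambda$.
\item In the subsequent \emph{automaton phase} she repeats a cycle of length $2(|w|+1)$: the word $w$, a check, $|w|$ arbitrary letters, and a check.
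\end{itemize}
A non-blank signal other than $\circ$ shows her the password. She then plays $(\ext,\theta)$, with the most recently shown $\theta$, until the next round. The password cannot change under a blank signal during these steps, so each of them earns $1$.

Fix $\tau$ and $T$, and condition on the past at the start of a round that begins before $T$. We claim that the sum of $R_t-\gamma$ over the steps $t<T$ of this round has nonnegative expectation. In case (ii) we claim this for $T\le\tow(\Lambda)=t_{\Lambda+1}$, and in case (iii) for all $T$. Summing over rounds then gives $V_T(x_\circ)\ge\gamma T$, which proves both statements.

While the plan runs, $c$ is drawn after the lottery number $b$ is fixed. Hence each $\xi$ is uniform and independent of the past, whatever nature does. After the plan stops, extend this sequence by independent uniform variables. Call \emph{shadow} the sequence of control states and rewards that the plan and these variables produce under the rules of Example~\ref{exa_tower}. A blank signal means that the control state has followed these rules. So the true process agrees with the shadow while the plan runs.

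The first step of the round contributes $1-\gamma$. Steps with a known password contribute nonnegative amounts. Level $j$ is reached only if $\xi$ was even at all $t_1+\dots+t_{j-1}$ earlier letters, which has probability $p_j$. If it is reached, it contributes at least $-\gamma(t_j+1)$. Likewise, the automaton phase is reached with probability at most $p_{\Lambda+1}$, and it starts in $k_0$.

Given the past at its start, the automaton phase contributes at least $-\gamma t_{\Lambda+1}$ in expectation. In case (ii) this holds because it has at most $T$ steps before time $T$. In case (iii), let $Z_k$ be the sum of $R_t-\gamma$ over the $k$-th full cycle of the shadow. Given the past at the start of that cycle, its expectation is
\[
\acc(w)(|w|+1)-2\gamma(|w|+1)\ge0 .
\]
Whether the true process starts this cycle before $T$ is known at that time. So the sum of the $Z_k$ over all started cycles has nonnegative expectation. The true contribution differs from this sum only by the unplayed part of the last cycle. That part is at most $|w|+1\le\gamma t_{\Lambda+1}$.

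By \eqref{eq_budget}, the round contributes at least $1-\gamma-5\gamma>0$ in expectation. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_tower}]
(i) The vertices of the sets \eqref{eq_ball} can be listed in elementary time. By Lemma~\ref{lem_LP} and Theorem~\ref{thm_main}\,(iii), the running time is elementary in $T^*$ and the input size. We have $T^*\le\tow(3\cdot2^{|\X|}+M_0)$, and this height is elementary in the input size.

(ii) Take a language in \textsc{Tower} and an input of size $s$. Two-counter machines simulate Turing machines with elementary overhead \cite{Min}. We thus obtain, in elementary time, a two-counter machine that halts within $t=\tow(e(s))$ steps if the input is in the language, and never halts otherwise. Here $e$ is elementary. Form the automaton of Lemma~\ref{lem_automaton}, and then the model of Example~\ref{exa_tower} with $n=e(s)+n_0$. For a suitable absolute constant $n_0$ we have $8(2^{13(t+2)^2}+1)\le\tow(2^n)$. By Proposition~\ref{prop_tower}, $g\ge\frac18$ in the first case and $g\le\frac1{32}$ in the second. The model has the required form and is computed in elementary time.

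(iii) Apply Proposition~\ref{prop_tower}\,(i) and (ii) to the automaton with $|K|=|\Sigma|=1$, $F=\emptyset$ and $m=32$.

(iv) Suppose that such an $e$ exists. For the models in (ii), we then have $g\ge\frac18$ if and only if some policy with at most $e(s)$ memory states has $G(x_\circ,\sigma)>\frac1{32}$. We show that the latter can be decided in elementary time, which contradicts (ii).

Enumerate the deterministic automata with at most $e(s)$ states. Fix one of them, together with action probabilities for its states. Nature can compute the memory state from the history. It therefore faces a finite, fully observed Markov decision process whose actions are choices of vertices of the ambiguity sets. For such a process the optimal long-run average is the limit of the normalized discounted values \cite{Put}. Hence $G(x_\circ,\sigma)=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha$, where $v_\alpha$ is the initial coordinate of the unique solution of nature's discounted Bellman equation.

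The statement that some action probabilities make this limit exceed $\frac1{32}$ is a first-order sentence over the real field, of elementary length. Such sentences can be decided in doubly exponential time \cite{Col}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_estimate}]
Primes refer to the second model. Fix $(x,a)$, and let $\mu$ be the pointwise minimum of $\widehat\PP(x,a)$ and $\widehat\PP'(x,a)$. It has mass at least $1-\zeta$. Write an element of the first ball as $\widetilde\PP=\widehat\PP(x,a)\Gamma$, where $\Gamma$ is a transport kernel of cost at most $\varepsilon^q$. Then $\mu\Gamma+(\widehat\PP'(x,a)-\mu)$ lies in the second ball. Both measures dominate $\mu\Gamma$, so they are within total variation distance $\zeta$. The same holds with the models exchanged. By coupling, $|J_T(x,\sigma)-J'_T(x,\sigma)|\le T^2\zeta$ for all $T$, $x$ and $\sigma$.

With $T=T^*$, Theorem~\ref{thm_main}\,(ii) gives $g\le U_T/T\le U'_T/T+T^*\zeta\le g'+\delta+T^*\zeta$. The first claim follows by symmetry.

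Now let the algorithm stop on the second model at some $T\le T^*$, with output $\bar g$ and $\bar\sigma$. Then $g\le U_T/T\le\bar g+T^*\zeta$. By Lemma~\ref{lem_R} the two models have the same possible transitions, and hence the same safe policies. So $\bar\sigma$ is the block policy of an $(\ell,\bar g-\delta-\ell\zeta)$-certificate in the first model. Since $\ell\le T^*$, Proposition~\ref{prop_block} gives $G(x_\circ,\bar\sigma)\ge g-\delta-2T^*\zeta$.
\end{proof}

\end{document}
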